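# Convergence and Chaos of Iterative Hard Thresholding at the Stepsize 1/L

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative hard thresholding (IHT) is a basic method for minimizing an $L$-smooth function over $s$-sparse vectors. For stepsizes below $1/L$, its bounded sequences converge under the Kurdyka–Łojasiewicz (KL) property. At the stepsize $1/L$, Damadi and Shen proved convergence when the HT-stable points have pairwise distinct objective values. We ask what happens without that assumption, once arbitrary tie-breaking is excluded. First, we show that IHT retains a sufficient decrease property modulo signed permutations, so that the sorted magnitudes of the iterates converge under the KL property. Second, we prove that bounded IHT sequences converge for all real analytic objectives, for piecewise quadratic objectives, and for generalized linear models with definable losses. Third, we construct a $C^\infty$ strongly convex objective, with condition number arbitrarily close to one, on which IHT fails to converge from almost every initial point. Ties play no role in this failure, and the supports behave like independent uniform draws from all $\binom ns$ possibilities. The boundary between the two behaviors is exact: IHT with stepsize $1/L$ converges for all strongly convex $L$-smooth functions in a Denjoy–Carleman class if and only if the class is quasianalytic.

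## 1 Introduction

Compressed sensing, variable selection and network pruning all lead to the problem

$$
(\mathrm P):\qquad \min f(x)\quad\text{s.t.}\quad x\in C_s=\{x\in\mathbb R^n:\|x\|_0\le s\},
$$

where $1\le s<n$ and $f$ is $C^1$. The IHT algorithm treats (P) by alternating a gradient step with a truncation. Below, $P_S$ sets the coordinates outside $S$ to zero.

> **Algorithm 1 (IHT).** Take $\gamma>0$, $x^0\in C_s$, and a set $S_0\supseteq\operatorname{supp}(x^0)$ of $s$ indices. For $k=0,1,\dots$:
> 1. Put $z^k=x^k-\gamma\nabla f(x^k)$.
> 2. Choose a set $S_{k+1}$ indexing $s$ entries of $z^k$ of largest magnitude.
> 3. Put $x^{k+1}=P_{S_{k+1}}z^k$.

If $f$ has smoothness constant $L$, each step lowers $f$ by at least $\frac{1-\gamma L}{2\gamma}\|x^{k+1}-x^k\|^2$. The usual convergence proofs rest on this bound, which controls nothing at the standard stepsize $\gamma=1/L$.

Damadi and Shen (2022) studied this endpoint. They proved that all accumulation points are still HT-stable, that is, fixed points of the set-valued IHT map. Their Corollary 5 assumes bounded sublevel sets and gives convergence in two cases:

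- **A.1:** $\gamma\le 1/L$, and distinct HT-stable points have distinct objective values.
- **A.2:** $\gamma<1/L$, and the HT-stable points are isolated.

Only A.1 covers the endpoint. It is hard to verify, and symmetry violates it. For instance, it fails for every even function with a nonzero HT-stable point.

There is one trivial obstruction to dropping A.1. For $f(x)=\frac12\|x-\mathbf 1\|^2$ and $\gamma=1$, every $z^k$ is the all-ones vector, so an adversary can choose any sequence of supports. An implementation that prefers lower indices stops after one step. This leaves three questions.

- **(Q1)** What does the decrease of $f$ control when $\gamma=1/L$?
- **(Q2)** Can IHT fail to converge at this stepsize, for a KL objective, without ever meeting a tie?
- **(Q3)** For which objectives does IHT converge at this stepsize, with no assumption on the stationary values?

### Summary of Contributions

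- We prove that a step lowers $f$ by at least $\frac1{2\gamma}$ times the squared distance between the *sorted magnitudes* of consecutive iterates (Theorem 1). Under the KL property these magnitudes converge, and only entries of the smallest limiting magnitude can keep changing position (Theorem 2). This answers (Q1).
- We identify a property, which we call rigidity, under which IHT with ordinary tie-breaking converges at $\gamma=1/L$ (Theorem 3). Analytic objectives, piecewise quadratic objectives and generalized linear models have it (Proposition 1).
- We answer (Q2) affirmatively for every $n$ and $s$. One smooth, strongly convex function produces *every* sequence of supports without ties, and IHT fails to converge on it from almost every initial point (Theorem 4).
- We answer (Q3) exactly on the Denjoy–Carleman scale of smoothness (Corollary 2).

## 2 Related work

Blumensath and Davies (2008) proved convergence of IHT for least squares with a stepsize strictly below $1/L$. Beck and Eldar (2013) showed, in the same range, that accumulation points are fixed points for general objectives. They also obtained convergence for least squares with an $s$-regular matrix. The general result in this range is due to Attouch, Bolte and Svaiter (2013): bounded sequences converge under the KL property. Liu and Foygel Barber (2020) allow the stepsize $1/L$, but their guarantees compare the iterates with sparser vectors and do not give convergence of the sequence.

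The closest work is Damadi and Shen (2022). Besides the results quoted above, they prove $f(x^k)-f(x^{k+1})\ge\frac\gamma2\|P_{S_k}\nabla f(x^k)\|^2$ for $\gamma\le1/L$ (their Corollary 2). Our Theorem 2 combines this inequality and Theorem 1 with the usual Łojasiewicz summation (Absil, Mahony and Andrews, 2005; Bolte, Sabach and Teboulle, 2014). Rigidity generalizes a property of the faithfully convex functions of Rockafellar (1971), which include the convex analytic functions.

Smooth counterexamples to the convergence of other descent methods appear in Absil, Mahony and Andrews (2005) and in Bolte and Pauwels (2022). The classical difference between smooth and analytic objectives is that the former may violate the Łojasiewicz inequality. The difference found here has another cause, since our counterexample is strongly convex and satisfies that inequality.

**Table 1.** Convergence of bounded IHT sequences.

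| Source | Objective | Stepsize | Conclusion |
|---|---|---|---|
| Beck and Eldar | $s$-regular least squares | $\gamma<1/L$ | converges |
| Attouch, Bolte and Svaiter | KL | $\gamma<1/L$ | converges |
| Damadi and Shen | isolated HT-stable points | $\gamma<1/L$ | converges |
| Damadi and Shen | distinct HT-stable values | $\gamma\le1/L$ | converges |
| Theorem 2 | KL, or isolated HT-stable points | $\gamma\le1/L$ | sorted magnitudes converge |
| Corollary 1 | analytic, piecewise quadratic, or generalized linear | $\gamma=1/L$ | converges with consistent tie-breaking |
| Theorem 4 | a $C^\infty$ strongly convex function | $\gamma=1/L$ | almost never converges |

## 3 Definitions

Norms are Euclidean for vectors and spectral for matrices. For an index set $J$, let $E_J$ be the subspace of vectors supported in $J$, and let $\mathbf 1_J$ be the indicator vector of $J$. We write $x^\downarrow\in\mathbb R^s$ for the $s$ largest of the numbers $|x_i|$, in nonincreasing order. "Almost every $x\in C_s$" refers to Lebesgue measure on each $E_J$ with $|J|=s$.

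**Definition 1 (Restricted smoothness).** Consider the inequality

$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2. \tag{1}
$$

The function $f$ is *$L$-RSS* if (1) holds for all $x,y\in C_s$. It is *$(L,2s)$-smooth* if (1) holds whenever $|\operatorname{supp}(x)\cup\operatorname{supp}(y)|\le2s$.

An $L$-Lipschitz gradient implies $(L,2s)$-smoothness, which implies $L$-RSS. The last two notions coincide for quadratics.

**Definition 2 (Ties and HT-stable points).** A set $T$ of $s$ indices is *admissible* for $z$ if $|z_j|\ge|z_i|$ for all $j\in T$ and $i\notin T$. Equivalently, $T$ maximizes $\|P_Tz\|$. A *tie* occurs if several sets are admissible. Put $H_s(z)=\{P_Tz:T\text{ admissible}\}$. A point $x$ is *HT-stable* if $x\in H_s(x-\gamma\nabla f(x))$.

An IHT sequence breaks ties *consistently* if it follows one of these rules throughout:

- keep $S_{k+1}=S_k$ whenever $S_k$ is admissible for $z^k$;
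- among entries of equal magnitude, prefer lower indices.

An HT-stable point is a critical point of $f$ on some $E_J$ with $|J|=s$. Hence a strongly convex $f$ has finitely many HT-stable points.

**Definition 3 (KL property).** A $C^1$ function $h$ has the *KL property* if every point $\bar x$ has a neighborhood $U$, a number $\eta>0$, and a continuous concave function $\varphi:[0,\eta)\to[0,\infty)$ with $\varphi(0)=0$, of class $C^1$ with $\varphi'>0$ on $(0,\eta)$, such that

$$
\varphi'\big(h(x)-h(\bar x)\big)\,\|\nabla h(x)\|\ge1\qquad\text{whenever }x\in U\text{ and }0<h(x)-h(\bar x)<\eta .
$$

Strongly convex functions have this property. So do real analytic functions (Łojasiewicz, 1963) and $C^1$ functions definable in an o-minimal structure, such as semialgebraic ones (Kurdyka, 1998).

**Definition 4 (Denjoy–Carleman classes).** Let $M=(M_k)_{k\ge0}$ be nondecreasing and log-convex, with $M_0=1$ and $\sup_{k\ge1}(M_{k+1}/M_k)^{1/k}<\infty$. A smooth function $h$ belongs to $\mathcal C_M$ if on each compact set there are constants $A,C$ with

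$$
|\partial^\alpha h|\le CA^{|\alpha|}|\alpha|!\,M_{|\alpha|}\qquad\text{for all }\alpha.
$$

The class is *quasianalytic* if each member on a connected domain is determined by its Taylor series at any one point.

We use two standard facts (Thilliez, 2008, §§1.3–1.4 and Theorem 2; Komatsu, 1979). First, $\mathcal C_M$ contains the analytic functions and is closed under products, composition, differentiation and the implicit function theorem. Second, by the Denjoy–Carleman theorem, it is quasianalytic if and only if $\sum_kM_k/((k+1)M_{k+1})=\infty$. The choice $M_k=1$ gives the analytic functions. The Gevrey classes $M_k=(k!)^a$, $a>0$, are not quasianalytic.

## 4 Results

This section states and discusses the results. The proofs are in the Appendix.

### 4.1 Descent modulo signed permutations

**Theorem 1.** *Let $f$ be $L$-RSS, $0<\gamma\le1/L$, $x\in C_s$, and $y\in H_s(x-\gamma\nabla f(x))$. Then*

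$$
f(x)-f(y)\ \ge\ \frac1{2\gamma}\|y^\downarrow-x^\downarrow\|^2+\frac{1-\gamma L}{2\gamma}\|y-x\|^2. \tag{2}
$$

The second term is the classical one. The first term survives at $\gamma=1/L$, and $f=\frac L2\|\cdot\|^2$ shows that its constant is sharp. Since $\|y^\downarrow-x^\downarrow\|$ is the distance from $y$ to the signed permutations of $x$, a step that barely lowers $f$ can do little more than rearrange entries.

We will use either of the following assumptions.

- **B.1:** The restriction of $f$ to each $E_J$ with $|J|=s$ has the KL property.
- **B.2:** Every HT-stable point is isolated in the set of HT-stable points.

**Theorem 2.** *Let $f$ be $C^1$ and $L$-RSS, let $0<\gamma\le1/L$, and assume B.1 or B.2. Every bounded IHT sequence, with any tie-breaking, has the following properties.*

*a) The vectors $(x^k)^\downarrow$ converge. Under B.1 they have finite length. Let $\tau$ be the last entry of their limit.*

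*b) There are finitely many accumulation points, and they are signed permutations of one another. Any two agree in every coordinate where one of them exceeds $\tau$ in magnitude.*

*c) If $\tau=0$, or if $S_k$ is eventually constant, then $x^k$ converges to an HT-stable point.*

By (2), boundedness is automatic when $f$ has bounded sublevel sets in $C_s$.

### 4.2 Convergence for rigid objectives

It remains to decide whether entries of magnitude near $\tau>0$ can change position forever. The decrease of $f$ cannot settle this, because such moves may gain arbitrarily little. In the limit, however, each move follows a segment on which $\frac L2\|\cdot\|^2-f$ is affine, provided $f$ is $(L,2s)$-smooth. What matters is the gradient near such a segment.

**Definition 5 (Rigidity).** A convex $C^1$ function $h$ on a Euclidean space is *rigid* if, whenever $h$ is affine on a segment $[x,y]$,

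$$
\langle\nabla h(x')-\nabla h(x),\,y-x\rangle\le0\qquad\text{for all }x'\text{ in some neighborhood of }x. \tag{3}
$$

The objective $f$ is *$L$-rigid* if $\frac L2\|\cdot\|^2-f$ is convex and rigid on every $E_J$ with $|J|\le2s$.

The convexity required here is exactly $(L,2s)$-smoothness. The objective itself need not be convex.

**Proposition 1.** *The function $f$ is $L$-rigid in each of the following cases.*

*a) $f$ is $(L,2s)$-smooth and is real analytic on $\mathbb R^n$, or more generally belongs to a quasianalytic class $\mathcal C_M$.*

*b) $f$ is $C^1$ and $(L,2s)$-smooth, and $\mathbb R^n$ is a finite union of closed convex polyhedra on each of which $\nabla f$ is affine.*

*c) $f(x)=\sum_{i=1}^m\ell_i(\langle a_i,x\rangle)$, each $\ell_i'$ is $c_i$-Lipschitz, and $\sum_ic_i\langle a_i,d\rangle^2\le L\|d\|^2$ whenever $\|d\|_0\le2s$.*

**Theorem 3.** *Let $f$ be $C^1$ and $L$-rigid, let $\gamma=1/L$, and assume B.1 or B.2. For a bounded IHT sequence, at least one of the following holds:*

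*a) $x^k$ converges to a point with fewer than $s$ nonzero entries;*

*b) $S_k$ is admissible for $z^k$ for all large $k$, so that every late change of support comes from a tie.*

*If ties are broken consistently, then $x^k$ converges to an HT-stable point, and in case b) the sets $S_k$ are eventually constant.*

**Corollary 1.** *Let $f$ be real analytic and $(L,2s)$-smooth, or as in Proposition 1b), or as in Proposition 1c) with the losses $\ell_i$ definable in a common o-minimal structure. Then every bounded IHT sequence with $\gamma=1/L$ and consistent tie-breaking converges to an HT-stable point.*

This covers least squares, logistic regression, Huber regression and the squared hinge loss, with arbitrary data matrices. The HT-stable points may share values and may form continua.

### 4.3 Nonconvergence without ties

Rigidity cannot be omitted from Theorem 3, even under strong convexity. Put $N=\binom ns$ and list the sets of $s$ indices as $J_0,\dots,J_{N-1}$. Extend the list to all integers by $J_{j+N}=J_j$. For irrational $\theta$ with $|\theta|>2$, define

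$$
X(\theta)=\Big(1+\frac1\theta\Big)\mathbf 1_{J_{\lfloor\theta\rfloor}}\in C_s .
$$

**Theorem 4.** *Let $1\le s<n$ and $0<\varepsilon\le\frac12$. Let $q\ge\max\{2N,20n/\varepsilon\}$ be a multiple of $N$, and let $\mathcal C_M$ be any class that is not quasianalytic. There is a function $f\in\mathcal C_M$ with*

$$
(1-\varepsilon)I\preceq\nabla^2f\preceq I\quad\text{on }\mathbb R^n
$$

*for which IHT with $\gamma=1/L=1$ behaves as follows.*

*a) The HT-stable points are the $N$ vectors $\mathbf 1_{J_j}$, and all of them minimize $f$ on $C_s$.*

*b) For every irrational $\theta$ with $|\theta|>2$, one step maps $X(\theta)$ to $X(q\theta)$, with no tie. Every infinite sequence of sets of $s$ indices is the sequence of supports of such an orbit.*

*c) For almost every $x^0\in C_s$, every IHT sequence starting at $x^0$ meets only finitely many ties. Moreover, for every $p\ge1$, each of the $N^p$ possible strings of $p$ consecutive supports occurs in it with asymptotic frequency $N^{-p}$. The sequence accumulates at all $N$ HT-stable points.*

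This function satisfies both B.1 and B.2. For each $\gamma<1$, all of its IHT sequences converge, because (2) forces the steps to zero and there are finitely many HT-stable points. Thus neither the theorem of Attouch, Bolte and Svaiter nor case A.2 of Damadi and Shen extends to $\gamma=1/L$, under any tie-breaking rule.

Combining the two directions gives the exact boundary.

**Corollary 2.** *Fix $1\le s<n$ and a class $\mathcal C_M$. The following are equivalent.*

*i) $\mathcal C_M$ is quasianalytic.*

*ii) For every strongly convex $f\in\mathcal C_M$ with $L$-Lipschitz gradient, every IHT sequence with $\gamma=1/L$ and consistent tie-breaking converges.*

*iii) For every such $f$, the initial points from which some IHT sequence with $\gamma=1/L$ converges do not form a null subset of $C_s$.*

## 5 An exact simulation

Theorem 4b) lets us write down orbits without numerical computation. Take $n=5$, $s=2$, $\varepsilon=0.1$ and $q=1000$, and list the ten supports lexicographically from $J_0=\{1,2\}$ to $J_9=\{4,5\}$. The Hessian of $f$ has eigenvalues in $[0.9,1]$. For irrational $\theta>2$, the orbit of $X(\theta)$ is

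$$
x^k=\Big(1+\frac{10^{-3k}}{\theta}\Big)\mathbf 1_{J_{d_k}},\qquad d_k=\lfloor10^{3k}\theta\rfloor\bmod10 .
$$

So IHT reads out every third decimal digit of $\theta$. For $\theta=\pi=3.141\,592\,653\,589\,793\,238\,462\ldots$ we obtain:

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $d_k$ | 3 | 1 | 2 | 3 | 9 | 3 | 8 | 2 |
| support | {1,5} | {1,3} | {1,4} | {1,5} | {4,5} | {1,5} | {3,5} | {1,4} |

The sorted magnitudes tend to $(1,1)$, as Theorem 2 requires. If $\theta$ is uniform on $(2,3)$, then $S_1,S_2,\dots$ are independent and uniform over the ten supports.

These statements concern exact arithmetic. In our construction, the gap between kept and discarded entries is positive but decays faster than any geometric sequence.

## 6 Conclusion

At the stepsize $1/L$, the KL property makes the sorted magnitudes of the IHT iterates converge, but it does not control their positions. The positions settle for rigid objectives, including analytic ones. In every Denjoy–Carleman class that is not quasianalytic, they can follow any pattern, even for a strongly convex objective.

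Two cases remain open here. We do not know whether Corollary 1 holds for every semialgebraic $L$-smooth objective. We also do not know whether, for analytic objectives, $(L,2s)$-smoothness can be weakened to $L$-RSS. Both seem to call for a discrete counterpart of the recent non-oscillation theorem for analytic gradient flows (arXiv:2612.21513).

## Appendix

Throughout, put

$$
g=\tfrac12\|\cdot\|^2-\gamma f,\qquad D(y,x)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle .
$$

Then $z^k=\nabla g(x^k)$. The $L$-RSS inequality is equivalent to

$$
D(y,x)\ge\tfrac{1-\gamma L}2\|y-x\|^2\qquad(x,y\in C_s). \tag{4}
$$

### A. Proof of Theorem 1

Let $x\in E_S$ with $|S|=s$, let $z=\nabla g(x)$, and let $y=P_Tz$ with $T$ admissible. Since $\langle z,y\rangle=\|y\|^2$,

$$
\gamma\big(f(x)-f(y)\big)=D(y,x)+\tfrac12\|x\|^2+\tfrac12\|y\|^2-\langle x,z\rangle . \tag{5}
$$

As $x$ is $s$-sparse, the rearrangement inequality gives $\langle x,z\rangle\le\langle x^\downarrow,z^\downarrow\rangle=\langle x^\downarrow,y^\downarrow\rangle$. The last three terms of (5) therefore sum to at least $\frac12\|y^\downarrow-x^\downarrow\|^2$. Together with (4), this proves (2). ∎

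For later use, rewrite (5) as

$$
\gamma\big(f(x)-f(y)\big)=D(y,x)+\tfrac12\|x-P_Sz\|^2+\tfrac12\big(\|P_Tz\|^2-\|P_Sz\|^2\big). \tag{6}
$$

All three terms on the right are nonnegative. Since $x-P_Sz=\gamma P_S\nabla f(x)$, this contains the inequality of Damadi and Shen,

$$
f(x)-f(y)\ge\tfrac\gamma2\|P_S\nabla f(x)\|^2. \tag{7}
$$

### B. Proof of Theorem 2

**Lemma 1.** *Let $f$ be $C^1$ and $L$-RSS, let $0<\gamma\le1/L$, and let $(x^k)$ be a bounded IHT sequence. Suppose that $S_k=S$, $S_{k+1}=T$ and $x^k\to x$ along a subsequence. Put $z=\nabla g(x)$ and $y=P_Tz$. Then $x^{k+1}\to y$ along that subsequence, both $S$ and $T$ are admissible for $z$, and*

$$
x=P_Sz,\qquad D(y,x)=0,\qquad |z_i|=x^\downarrow_s\quad\text{for all }i\in S\triangle T.
$$

*Proof.* By continuity, $z^k\to z$ and $x^{k+1}\to y$ along the subsequence, and $T$ is admissible for $z$. The values $f(x^k)$ are bounded and nonincreasing, so $f(x)=f(y)$. Hence all three terms in (6) vanish. This gives $D(y,x)=0$, $x=P_Sz$, and the admissibility of $S$.

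An index in $S\triangle T$ lies in one admissible set and outside another. Its entry of $z$ therefore has magnitude exactly $z_s^\downarrow=x_s^\downarrow$. ∎

Every subsequence has a further subsequence of the kind in Lemma 1. In particular, the compact set $\Omega$ of accumulation points consists of HT-stable points, as Damadi and Shen proved. We also use the following elementary fact.

**(F)** A bounded sequence with finitely many accumulation points converges if its consecutive differences tend to zero.

Put $f^*=\lim f(x^k)$, $r_k=f(x^k)-f^*$ and $\delta_k=r_k-r_{k+1}$. Then $f=f^*$ on $\Omega$. By Theorem 1,

$$
\|(x^{k+1})^\downarrow-(x^k)^\downarrow\|\le\sqrt{2\gamma\delta_k}\longrightarrow0. \tag{8}
$$

*Part a) under B.2.* The set $\Omega$ is compact and discrete, hence finite. Apply (F) to $(x^k)^\downarrow$, using (8).

*Part a) under B.1.* By (8), it suffices to prove $\sum_k\sqrt{\delta_k}<\infty$. This is clear if some $r_k$ is zero, so suppose that all are positive.

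For each $J$ with $|J|=s$, cover $\Omega\cap E_J$ by finitely many relatively open KL neighborhoods for $f|_{E_J}$, taken at points of $\Omega\cap E_J$. Let $\varphi$ be the sum of all the associated concave functions, on their common interval of definition.

For large $k$, the point $x^k$ lies in one of the neighborhoods chosen for $J=S_k$. Otherwise a subsequence with $S_k$ constant would converge to a point of $\Omega\cap E_J$ outside the cover. Thus $\varphi'(r_k)\|P_{S_k}\nabla f(x^k)\|\ge1$ for large $k$. Concavity and (7) give

$$
\varphi(r_k)-\varphi(r_{k+1})\ \ge\ \varphi'(r_k)\,\delta_k\ \ge\ \frac{\delta_k}{\|P_{S_k}\nabla f(x^k)\|}\ \ge\ \sqrt{\gamma\delta_k/2}.
$$

The left side telescopes, which proves the claim.

*Part b).* All points of $\Omega$ are $s$-sparse and have the same sorted magnitudes. So they are signed permutations of one another, and $\Omega$ is finite.

Define the continuous map $\sigma$ by $\sigma(x)_i=\operatorname{sign}(x_i)\max\{|x_i|-\tau,0\}$. In Lemma 1, the vectors $x$ and $y$ agree outside $S\triangle T$, and on $S\triangle T$ their entries have magnitude $0$ or $\tau$. Hence $\sigma(x)=\sigma(y)$. It follows that $\sigma(x^{k+1})-\sigma(x^k)\to0$ along the whole sequence. By (F), $\sigma(x^k)$ converges. Thus $\sigma$ is constant on $\Omega$, which is the remaining assertion.

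*Part c).* If $\tau=0$, then $\sigma$ is the identity, so $x^k$ converges. If $S_k$ is eventually constant, then $x=y$ in every application of Lemma 1. Hence $x^{k+1}-x^k\to0$, and (F) applies. ∎

### C. Proof of Proposition 1

Let $h$ be convex and $C^1$ on a Euclidean space, and affine on $[x,y]$. Put $d=y-x$. The tangent plane of $h$ at $x$ also supports $h$ at $y$, so $\nabla h(y)=\nabla h(x)$. We verify (3) in four situations.

*Quasianalytic functions.* The function $t\mapsto h(x+td)-h(x)-t\langle\nabla h(x),d\rangle$ vanishes on $[0,1]$, hence on $\mathbb R$. For every $x'$ and every real $t$, convexity gives

$$
h(x)+t\langle\nabla h(x),d\rangle=h(x+td)\ge h(x')+\langle\nabla h(x'),x+td-x'\rangle .
$$

Both sides are affine in $t\in\mathbb R$, so their slopes agree. Thus (3) holds with equality.

*Piecewise affine gradients.* Take a ball about $x$ that meets only those polyhedra that contain $x$. For $x'=x+u$ in this ball, the segment $[x,x']$ lies in one polyhedron. With $v=\nabla h(x')-\nabla h(x)$, we get $\nabla h(x+tu)-\nabla h(y)=tv$ for $0<t\le1$. Monotonicity of $\nabla h$ gives $\langle tv,tu-d\rangle\ge0$. Dividing by $t$ and letting $t\downarrow0$ yields $\langle v,d\rangle\le0$.

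*Ridge functions.* Let $h=\phi(\langle a,\cdot\rangle)$ with $\phi$ convex and $C^1$. If $\langle a,d\rangle=0$, then (3) is trivial. If $\langle a,d\rangle>0$, then $\langle a,x'\rangle<\langle a,y\rangle$ for $x'$ near $x$. Therefore

$$
\phi'(\langle a,x'\rangle)\le\phi'(\langle a,y\rangle)=\phi'(\langle a,x\rangle),
$$

which gives (3). The case $\langle a,d\rangle<0$ is symmetric.

*Sums.* A finite sum of convex functions is affine on a segment only if each summand is. So finite sums of rigid functions are rigid.

Parts a) and b) follow from the first two situations, applied to $\frac L2\|\cdot\|^2-f$ on $E_J$. For c), write

$$
\tfrac L2\|x\|^2-f(x)=\tfrac12\Big(L\|x\|^2-\sum_ic_i\langle a_i,x\rangle^2\Big)+\sum_i\phi_i(\langle a_i,x\rangle),\qquad\phi_i(t)=\tfrac{c_i}2t^2-\ell_i(t).
$$

On $E_J$ with $|J|\le2s$, this is a convex quadratic plus a sum of convex ridge functions. Each summand is rigid. ∎

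### D. Proofs of Theorem 3 and Corollary 1

An $L$-rigid function is $L$-RSS, so Theorem 2 applies. If $\tau=0$, it gives alternative a).

Let $\tau>0$, and suppose that $S_k$ is not admissible for $z^k$ for infinitely many $k$. From these indices take a subsequence as in Lemma 1. Then $S\ne T$.

The points $x$, $y$ and $x^k$ lie in $E_{S\cup T}$, on which $g$ is convex and rigid. Since $D(y,x)=0$, the function $g$ is affine on $[x,y]$. By (3), for large $k$ in the subsequence,

$$
\langle z^k,y-x\rangle\le\langle z,y-x\rangle=\|P_Tz\|^2-\|P_Sz\|^2=0.
$$

Now $y-x=P_{T\setminus S}z-P_{S\setminus T}z$. For $i\in S\triangle T$ we have $|z_i|=\tau>0$, so $z_i^k$ eventually has the sign of $z_i$. Hence

$$
0\ge\langle z^k,y-x\rangle=\tau\Big(\sum_{j\in T\setminus S}|z_j^k|-\sum_{i\in S\setminus T}|z_i^k|\Big).
$$

The two sums have equally many terms. Since $T$ is admissible for $z^k$, every term of the first sum is at least every term of the second. All the terms are therefore equal. But then $S$ is admissible for $z^k$, a contradiction. This proves alternative b).

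Now suppose that b) holds and ties are broken consistently. Under the first rule of Definition 2, $S_k$ is eventually constant. Under the second rule, $S_{k+1}$ is the unique admissible set with the smallest sum of indices. Each late change of $S_k$ then lowers that sum, so again $S_k$ is eventually constant. Theorem 2c) gives convergence. ∎

The functions in Corollary 1 are $L$-rigid by Proposition 1. Their restrictions to coordinate subspaces are analytic, semialgebraic or definable, respectively, so B.1 holds. Theorem 3 applies. ∎

### E. Proof of Theorem 4

We construct a convex function $g$ whose gradient, on a large ball, takes values on a curve $\zeta(w)$ close to the diagonal. Small bumps in the curve select the next support. We arrange that each IHT step divides the parameter $w$ by exactly $q$.

**Lemma 2.** *If $\mathcal C_M$ is not quasianalytic, then for every bounded open interval $I$ there is a smooth function $\beta$, positive on $I$ and zero elsewhere, with*

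$$
\|\beta\|_M:=\sup_{k\ge0}\frac{\|\beta^{(k)}\|_\infty}{2^k\,k!\,M_k}<\infty .
$$

*Proof.* We use Hörmander (1983, Theorem 1.3.5). If $a_0\ge a_1\ge\dots>0$ and $a=\sum_ka_k<\infty$, then there is a smooth $u\ge0$ supported in $[0,a]$ with $\int u=1$ and $|u^{(k)}|\le2^k/(a_0\cdots a_k)$.

Take $a_0=\eta$ and $a_k=\min\{\eta,M_{k-1}/(kM_k)\}$ for $k\ge1$. By log-convexity and the Denjoy–Carleman theorem, this sequence is nonincreasing and summable, and its sum tends to zero with $\eta$. For large $k$ the minimum is its second argument, so $a_0\cdots a_k\ge c_\eta/(k!M_k)$ for some $c_\eta>0$. Thus there are nonzero functions $u\ge0$ with $\|u\|_M<\infty$ and arbitrarily short support.

Choose countably many translates of such functions, supported in $I$, whose sets of positivity cover $I$. Add them with positive coefficients small enough that the series converges absolutely in $\|\cdot\|_M$. ∎

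Put $R=4\sqrt n$ and $\mu=1/(sq)$. Let $B_r$ be the open ball of radius $r$ about the origin.

**Step 1: the curve.** For integers $j\notin\{-1,0\}$, let

$$
I_j=\{w\ne0:\ j<1/w<j+1\}.
$$

These are disjoint open subintervals of $(-1,1)$. By Lemma 2, choose $\beta_j$ positive on $I_j$ and zero elsewhere, scaled so that $\sum_j\|\beta_j\|_M\le1$. For a real parameter $t$, define $\zeta:\mathbb R\to\mathbb R^n$ and $\kappa:\mathbb R\to\mathbb R$ by $\kappa(0)=0$ and

$$
\begin{aligned}
\zeta(w)&=(1+w)\mathbf 1-t\sum_j\beta_j(w)\,\mathbf 1_{J_j^c},\\
\kappa'(w)&=(1+qw)\Big(s-t\sum_j\big|J_{\lfloor j/q\rfloor}\setminus J_j\big|\,\beta_j'(w)\Big).
\end{aligned}
$$

Series in the $\beta_j$ with bounded coefficients converge in $\|\cdot\|_M$, so $\zeta$ and $\kappa$ belong to $\mathcal C_M$. By construction,

$$
\kappa'(w)=\big\langle(1+qw)\mathbf 1_{J_{\lfloor j/q\rfloor}},\,\zeta'(w)\big\rangle\qquad(w\in I_j), \tag{9}
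$$

and

$$
\zeta(0)=\zeta'(0)=\mathbf 1,\qquad\kappa'(0)=s. \tag{10}
$$

**Step 2: a convex function on a ball.** Let $\Lambda_t(x,w)=\langle x,\zeta(w)\rangle-\kappa(w)$. Then $\partial_w^2\Lambda_t=-sq+O(|t|)$ uniformly on $B_{4R}\times\mathbb R$, because the bumps vanish for $|w|\ge1$.

For small $|t|$ and $x\in B_{4R}$, the function $\Lambda_t(x,\cdot)$ is therefore strongly concave. Let $W_t(x)$ be its unique critical point, and put

$$
G_t(x)=\Lambda_t(x,W_t(x))=\max_w\Lambda_t(x,w).
$$

The function $G_t$ is convex, being a maximum of affine functions. By the implicit function theorem, $W_t$ and $G_t$ belong to $\mathcal C_M$ and are jointly smooth in $(t,x)$. Moreover,

$$
\nabla G_t(x)=\zeta(W_t(x)),\qquad\nabla W_t(x)=\frac{\zeta'(W_t(x))}{|\partial_w^2\Lambda_t(x,W_t(x))|}. \tag{11}
$$

At $t=0$ we have explicit formulas, which make sense on all of $\mathbb R^n$:

$$
W_0(x)=\mu\big(\langle\mathbf 1,x\rangle-s\big),\qquad G_0(x)=\langle\mathbf 1,x\rangle+\tfrac\mu2\big(\langle\mathbf 1,x\rangle-s\big)^2.
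$$

On $B_R$ we have $|W_0|\le(4n+s)/(sq)\le5n/q\le\frac18$. By joint smoothness, $W_t\to W_0$ and $G_t\to G_0$ in $C^2(\overline{B_{3R}})$ as $t\to0$.

**Step 3: extension to $\mathbb R^n$.** Integrating a function from Lemma 2 and composing with $\|x\|^2$ gives a cutoff $\chi\in\mathcal C_M$ that equals $1$ on $B_{2R}$ and $0$ outside $B_{3R}$.

Next, let $\psi$ vanish on $(-\infty,R^2]$, with $\psi''$ a function from Lemma 2 for the interval $(R^2,4R^2)$. Put $\rho(x)=\psi(\|x\|^2)$. Then $\rho\in\mathcal C_M$ vanishes on $B_R$, and

$$
\nabla^2\rho(x)=2\psi'(\|x\|^2)\,I+4\psi''(\|x\|^2)\,xx^\top
$$

is bounded and positive semidefinite. Scale $\psi$ so that $\|\nabla^2\rho\|\le\mu/4$ everywhere. There is then a constant $c>0$ with $\nabla^2\rho\succeq cI$ outside $B_{2R}$.

Fix $t>0$ so small that Step 2 applies and the following hold:

- $t\|\beta_j\|_\infty\le\frac12$ and $t\|\beta_j'\|_\infty\le\frac12$ for all $j$;
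- $|W_t|<\frac12$ on $B_R$;
- $\|\nabla^2(\chi\,(G_t-G_0))\|\le\min\{c,\mu/4\}$ on $\mathbb R^n$, where the product is extended by zero.

Write $W=W_t$, and define

$$
g=G_0+\chi\,(G_t-G_0)+\rho,\qquad f=\tfrac12\|\cdot\|^2-g .
$$

Both functions belong to $\mathcal C_M$. On $B_{2R}$ we have $g=G_t+\rho$, so $\nabla^2g\succeq0$ there. Outside $B_{2R}$ we have $\nabla^2g\succeq\nabla^2G_0-cI+cI\succeq0$. Also, $\|\nabla^2g-\mu\mathbf 1\mathbf 1^\top\|\le\mu/2$ everywhere. Hence

$$
0\preceq\nabla^2g\preceq\big(n+\tfrac12\big)\mu I\preceq\varepsilon I,\qquad\text{and every entry of }\nabla^2g\text{ is positive.} \tag{12}
$$

This proves the stated bounds on $\nabla^2f$. For $\gamma=1$, the IHT step is $x\mapsto H_s(\nabla g(x))$, and $\nabla g=\zeta\circ W$ on $B_R$.

**Step 4: part a).** Let $|J|=s$. By (10), $\partial_w\Lambda_t(\mathbf 1_J,0)=0$. Thus $W(\mathbf 1_J)=0$, $\nabla g(\mathbf 1_J)=\mathbf 1$ and $g(\mathbf 1_J)=s$. So $\mathbf 1_J$ is HT-stable and is the unique minimizer of $f$ on $E_J$, with value $-s/2$. Every HT-stable point minimizes $f$ on some such $E_J$, so there are no others.

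**Step 5: part b).** Let $\theta$ be irrational with $|\theta|>2$. We prove two claims.

*(I) If $x\in B_R$ and $W(x)=1/\theta$, then the step from $x$ has no tie and leads to $X(\theta)$.*

Put $w=1/\theta$ and $j=\lfloor\theta\rfloor$, so that $w\in I_j$ and $|w|<\frac12$. The entries of $\nabla g(x)=\zeta(w)$ on $J_j$ equal $1+w$. The other entries equal $1+w-t\beta_j(w)$, which lies strictly between $0$ and $1+w$. So $J_j$ is the only admissible set, and the next iterate is $X(\theta)$.

*(II) $X(\theta)\in B_R$ and $W(X(\theta))=1/(q\theta)$.*

First, $\|X(\theta)\|\le\frac32\sqrt s<R$. Put $w=1/(q\theta)$ and $j=\lfloor q\theta\rfloor$. Then $w\in I_j$ and $\lfloor j/q\rfloor=\lfloor\theta\rfloor$, so $X(\theta)=(1+qw)\mathbf 1_{J_{\lfloor j/q\rfloor}}$. Identity (9) now says that $\partial_w\Lambda_t(X(\theta),w)=0$, as claimed.

Together, (I) and (II) show that $X(\theta)$ is mapped to $X(q\theta)$ without a tie. The $k$th support on this orbit is $J_{\lfloor q^k\theta\rfloor}$. Let $d_k$ be the $k$th base-$q$ digit of $\theta-\lfloor\theta\rfloor$. Since $N$ divides $q$,

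$$
J_{\lfloor q^k\theta\rfloor}=J_{d_k}\qquad(k\ge1). \tag{13}
$$

To realize a given sequence of supports, first choose $\lfloor\theta\rfloor\ge2$ in the required residue class modulo $N$. Since $q\ge2N$, each digit can then be chosen in at least two ways. This gives uncountably many values of $\theta$, and any irrational one will do.

**Step 6: part c).** Since $|W(0)|<\frac12$, all entries of $\nabla g(0)=\zeta(W(0))$ lie in $(0,\frac32)$. By (12),

$$
\|x^{k+1}\|\le\|\nabla g(x^k)\|\le\tfrac32\sqrt n+\tfrac12\|x^k\|.
$$

So $\limsup\|x^k\|\le3\sqrt n<R$, and every IHT sequence enters $B_R$.

Let $Z\subset\mathbb R$ consist of $0$ and all $w\ne0$ for which the fractional part of $1/w$ is not normal in base $q$. By Borel's normal number theorem, $Z$ is a null set. Call $x^0$ *exceptional* if some IHT sequence starting there has an iterate $x^k\in B_R$ with $W(x^k)\in Z$. We show that the exceptional points form a null set.

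Fix $k\ge0$ and sets $S_0,\dots,S_k$ of $s$ indices each. Consider the smooth map

$$
\Phi=(P_{S_k}\nabla g)\circ\dots\circ(P_{S_1}\nabla g):\ E_{S_0}\to E_{S_k},
$$

which is the identity if $k=0$. For $k\ge1$, its Jacobian is a product of $s\times s$ submatrices of Hessians of $g$, so all its entries are positive by (12). All entries of $\nabla W$ are positive as well, by (11) and the bound $t|\beta_j'|\le\frac12$.

Hence $W\circ\Phi$ has no critical point on the open subset $\Phi^{-1}(B_R)$ of $E_{S_0}$. The preimage of a null set under a submersion is null, so $(W\circ\Phi)^{-1}(Z)$ is null in this open set. There are countably many choices of $k$ and $S_0,\dots,S_k$, and they account for every way of breaking ties. So the exceptional set is null.

Finally, take any IHT sequence from a point that is not exceptional, and choose $k$ with $x^k\in B_R$. Then $\theta=1/W(x^k)$ satisfies $|\theta|>2$, and its fractional part is normal in base $q$. In particular, $\theta$ is irrational. By (I) and (II), no further tie occurs, and

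$$
x^{k+1+i}=X(q^i\theta)\qquad(i\ge0).
$$

By normality, every string of $p$ digits has frequency $q^{-p}$. By (13), each string of $p$ supports corresponds to $(q/N)^p$ strings of digits, so it has frequency $N^{-p}$. In particular, every support occurs infinitely often. The nonzero entries tend to $1$, so every $\mathbf 1_{J_j}$ is an accumulation point. ∎

### F. Proof of Corollary 2

Assume i), and let $f$ be as in ii). Strong convexity gives bounded sublevel sets and finitely many HT-stable points. So all IHT sequences are bounded, and B.2 holds. By Proposition 1a), $f$ is $L$-rigid, and Theorem 3 gives ii).

Clearly ii) implies iii). If i) fails, then the function of Theorem 4 violates iii), because $N\ge2$. ∎
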